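# The exact PAC-Bayesian complexity of recurrent neural networks learned from one trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian bounds for dynamical systems pay for the size of the model class through a Kullback–Leibler (KL) term. We determine this term, at the optimal posterior, for stable tanh recurrent neural networks (RNNs). Suppose that a network with $n$ neurons, $m$ inputs and $p$ outputs is fitted to one trajectory, and that the best predictor is a network with $r\le n$ neurons. The term is then $\Lambda\ln\lambda$ to leading order, where $\lambda$ is the learning rate. For networks with biases, $2\Lambda$ is the number of parameters of the small network plus $(n-r)(r+\min\{m,p\})$. Without biases, a correction appears when $m=p$. This gives the learning coefficient (real log canonical threshold) of tanh RNNs in all dimensions, with no genericity condition on the true network. Gaussian signals are allowed. For bounded inputs we also show that the excess generalization loss of the Gibbs posterior is asymptotic to $\Lambda/\lambda$.

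## I. Introduction

Eringis, Leth, Tan, Wisniewski and Petreczky [1] proved PAC-Bayesian bounds for linear time-invariant (LTI) predictors learned from one time series. They presented these as a step towards RNNs, and later obtained bounds for stable RNNs [2].

**Motivation.** Such bounds are minimized by the Gibbs posterior, and their value depends on its KL divergence from the prior. The behaviour of this divergence for growing learning rates is left open in [1, Section V]. For an identifiable, regular model it can be found by counting parameters. An RNN with more neurons than necessary is not regular. Its spare neurons can be disconnected, constant, or copies of other neurons, and the corresponding parameter sets meet in singularities.

**Contribution.** We compute the constant $\Lambda$ which replaces half the parameter count. It determines:

- the prior mass of the nearly optimal networks (Theorem 4.1);
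- the optimal value of the PAC-Bayesian bound, the KL divergence of the Gibbs posterior, and the Bayesian marginal likelihood, all to leading order (Theorem 4.2);
- the excess generalization loss of the Gibbs posterior, for bounded inputs (Theorem 5.1).

The number of parameters is quadratic in the width, whereas $\Lambda$ is an affine function of it. The main work is to prove that no cancellation among neurons makes $\Lambda$ smaller.

**Related work.** Three lines of work are relevant.

**PAC-Bayesian bounds for state-space models.** The papers [1], [2] and [3] bound the generalization gap for all posteriors. They do not give the exact growth of the KL term.

**Learning coefficients.** Watanabe [4] showed that a real log canonical threshold governs the free energy of singular models with i.i.d. data; see also [5]. Exact values are available for reduced-rank regression [6], deep linear networks [7], [8], and shallow tanh networks with one input [9]. For general shallow networks, the recent papers [10], [11] give upper bounds. We know of no earlier exact value for a nonlinear recurrent model.

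Bounding the coefficient from above by switching off spare units is Watanabe's method, and the splitting of units appears in [15]. The counting in Lemma A.3 is an analytic relative of arc counting [16]. The blocking argument in the proof of Theorem 4.2 follows [17].

**Identifiability of tanh networks.** Generic RNNs are determined by their input-output maps [12]. The poles of tanh have been used to separate neurons in feedforward networks [13], [14]. We combine this idea with a theorem of Ax [21], because the non-generic networks must be treated too.

**Paper outline.** Sections II and III give the setting. Sections IV and V state the results, Section VI evaluates them in an example, and Section VII concludes. All proofs are in the Appendix.

## II. Problem formulation

### Notation and terminology

We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\sigma=\tanh$, applied entrywise. The symbol $\|\cdot\|$ denotes one fixed norm among $\ell_1,\ell_2,\ell_\infty$, and its induced matrix norm. The constants $c,c'>0$, and those hidden in $\lesssim$ and $\asymp$, may depend on the model class, the prior and the data generator. The symbol $O_P$ means boundedness in probability.

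The data are processes $\mathbf y(t)\in\mathbb R^p$ and $\mathbf u(t)\in\mathbb R^{n_u}$, with $p,n_u\ge1$. As in [1], the predictor reads either $\mathbf w=\mathbf u$ or $\mathbf w=(\mathbf y,\mathbf u)$. Let $m$ be the dimension of $\mathbf w$. A *network with $n$ neurons* is a system

$$x(t+1)=\sigma\big(Ax(t)+Bw(t)+b\big),\qquad \hat y(t)=Cx(t)+Dw(t)+b_y, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $D$ acts only on the $u$-part of $w$. We put $\beta=1$ if the biases $b,b_y$ are free, and $\beta=0$ if they are fixed at zero. Then $D$ and $b_y$ have $\nu=p(n_u+\beta)$ free entries. The full parameter $\theta$ has $n_\theta=n^2+n(m+p+\beta)+\nu$ entries.

**Assumption 2.1 (Hypothesis class).** The set $\Theta\subset\mathbb R^{n_\theta}$ is compact, is the closure of its interior, and is defined by finitely many analytic inequalities. There is $\gamma\in(0,1)$ with $\|A\|\le\gamma$ on $\Theta$. The prior density $\pi$ is smooth and positive on $\Theta$.

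Let $\hat{\mathbf y}_\theta(t|s)$ be the output of (1) with input $\mathbf w$ and $x(s)=0$. As $s\to-\infty$, it converges to a limit $\hat{\mathbf y}_\theta(t)$, with error $\lesssim\gamma^{t-s}$. The empirical and generalization losses are

$$\hat{\mathcal L}_N(\theta)=\frac1N\sum_{t=0}^{N-1}|\mathbf y(t)-\hat{\mathbf y}_\theta(t|0)|^2,\qquad \mathcal L(\theta)=\mathbf E|\mathbf y(t)-\hat{\mathbf y}_\theta(t)|^2 .$$

The *response* of a network is its input-output map when $x(0)$ is an equilibrium for the zero input. This equilibrium is unique if $\|A\|<1$. A network is *minimal* if its response is not a response of any network with fewer neurons and the same $\beta$.

**Assumption 2.2 (Data generator).**

(a) The pair $(\mathbf y,\mathbf u)$ is a stationary causal function of an i.i.d. sequence, and has finite fourth moments.

(b) There is a minimal network $\theta^*$, with $0\le r\le n$ neurons and $\|A^*\|\le\gamma$, whose error $\mathbf e(t)=\mathbf y(t)-\hat{\mathbf y}_{\theta^*}(t)$ satisfies, for some $\varsigma>0$,

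$$\mathbf E\big[e^{z^T\mathbf e(t)}\mid \mathbf y(s),s<t;\ \mathbf u(s),s\le t\big]\le e^{\varsigma^2|z|^2/2}\qquad(z\in\mathbb R^p).$$

(c) For each $T$ there are a bounded open set $\mathcal W\neq\emptyset$, a constant $c_T>0$, and an event of positive probability determined by the data before time $0$, with the following property. On that event, the law of $(\mathbf w(0),\dots,\mathbf w(T))$ given those data dominates $c_T$ times Lebesgue measure on $\mathcal W$.

(d) The interior of $\Theta$ contains the network $\theta^\circ$ obtained by adding $n-r$ neurons with zero weights to $\theta^*$.

We call the case $\beta=0$, $m=p$, $r\ge1$ *exceptional*. In that case we also require the interior of $\Theta$ to contain a network $\theta^{\circ\circ}$. Its added neurons have zero outgoing weights, and they copy the incoming weights of one neuron of $\theta^*$ whose column of $C^*$ is nonzero.

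**Note.** Conditions (a)–(c) hold, for example, in the following setting. The process $\mathbf w=\mathbf u$ comes from a stable LTI system in innovation form, with nondegenerate Gaussian or truncated Gaussian innovations, and $\mathbf e$ is independent, centred, i.i.d. sub-Gaussian noise. If $\Theta$ is given by $\|A\|_\infty\le\gamma$ and by bounds on the absolute values of the other entries, both interior conditions hold whenever $\theta^*$ satisfies these inequalities strictly.

By (b), the excess loss is

$$K(\theta)\triangleq\mathcal L(\theta)-\mathbf E|\mathbf e(t)|^2=\mathbf E|\hat{\mathbf y}_\theta(t)-\hat{\mathbf y}_{\theta^*}(t)|^2 .$$

## III. PAC-Bayesian Framework

The bounds of [1], [2] state that, with high probability, every posterior $\rho$ satisfies

$$E_\rho\mathcal L\le E_\rho\hat{\mathcal L}_N+\frac1\lambda\Big[D_{\rm KL}(\rho\|\pi)+\ln\frac1\delta+\Psi(\lambda,N)\Big], \tag{2}$$

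where $\Psi$ does not depend on $\rho$. The right-hand side is minimized by the Gibbs posterior $\rho_\lambda\propto\pi e^{-\lambda\hat{\mathcal L}_N}$.

Put $V_N=\frac1N\sum_{t=0}^{N-1}|\mathbf e(t)|^2$ and $\hat K=\hat{\mathcal L}_N-V_N$, and define the free energy

$$\Phi_N(\lambda)\triangleq\min_\rho\big\{\lambda E_\rho\hat K+D_{\rm KL}(\rho\|\pi)\big\}=-\ln E_\pi e^{-\lambda\hat K}.$$

The best value of the right-hand side of (2) is $V_N+\lambda^{-1}[\Phi_N(\lambda)+\ln\frac1\delta+\Psi]$. Our problem is to determine $\Phi_N(\lambda)$ and $D_{\rm KL}(\rho_\lambda\|\pi)$.

## IV. Main Results

Assumptions 2.1 and 2.2 are in force throughout.

**Definition 4.1 (The constant $\Lambda$).** Let $q=m-\frac12$ in the exceptional case, and $q=\min\{m,p\}$ otherwise. Define

$$2\Lambda=\nu+r(r+m+p+\beta)+(n-r)(r+q). \tag{3}$$

**Remark 4.1 (Interpretation).** The first two terms count the parameters of $\theta^*$. Spare neurons can be cut off from the output and from the true neurons, at a cost of $r+p$ conditions each. They can instead be made constant, at a cost of $r+m$ conditions each. In the exceptional case it is cheaper, by one half, to make them approximate copies of a true neuron.

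**Theorem 4.1 (Learning coefficient).** For $0<\varepsilon\le1/2$,

$$\varepsilon^{\Lambda}\ \lesssim\ \pi\{\theta:K(\theta)\le\varepsilon\}\ \lesssim\ \varepsilon^{\Lambda}\big(\ln(1/\varepsilon)\big)^{n_\theta-1}.$$

**Theorem 4.2 (PAC-Bayesian complexity).** Let $\lambda=\lambda_N\to\infty$ with $\lambda\le N/(2\varsigma^2)$. Then

$$\Phi_N(\lambda)=\Lambda\ln\lambda+O_P(\ln\ln\lambda).$$

If $\limsup 2\varsigma^2\lambda/N<1$, then also

$$D_{\rm KL}(\rho_\lambda\|\pi)=\Lambda\ln\lambda+O_P(\ln\ln\lambda).$$

The proofs are in Appendix A.

For the choice $\lambda=\sqrt N$ made in [1], the KL term of (2) at the Gibbs posterior is therefore asymptotic to $\Lambda\ln N/(2\sqrt N)$. For i.i.d. noise $\mathcal N(0,\varsigma^2I)$, the value $\lambda=N/(2\varsigma^2)$ gives the Bayesian posterior. Thus $\Lambda\ln N$ replaces the BIC penalty $\frac12n_\theta\ln N$ in the marginal likelihood.

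Recurrence changes the order of the answer. For a feedforward tanh network without biases, with one input, one output and zero target, the coefficient grows like $\sqrt n$ [9]. In (3) it grows linearly.

The proof shows why. At any optimal parameter we group together the neurons which carry the same signal. The deviations within a group form an LTI system, and its Markov parameters can be read off from the first variation of the response. For groups which influence the output, this gives one output channel too few. The missing channel comes from the second variation.

## V. Bounded case

For bounded inputs $K$ is analytic, which yields sharper statements.

**Theorem 5.1.** Suppose that $\mathbf w$ is essentially bounded. There is an integer $1\le\mu\le n_\theta$ such that the following holds whenever $\lambda\to\infty$ and $\lambda=O(N)$.

Both $\Phi_N(\lambda)$ and $D_{\rm KL}(\rho_\lambda\|\pi)$ equal

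$$\Lambda\ln\lambda-(\mu-1)\ln\ln\lambda+O_P(1),$$

and $E_{\rho_\lambda}K=O_P(1/\lambda)$. If $\lambda=o(N)$, then

$$E_{\rho_\lambda}\mathcal L=\mathbf E|\mathbf e(t)|^2+\frac{\Lambda+o_P(1)}{\lambda}.$$

The proof is in Appendix B. In particular, $\lambda\asymp N$ gives excess loss $O_P(1/N)$ at every fixed width $n\ge r$.

## VI. Numerical example

Take scalar $\mathbf y$ and $\mathbf u$, let $\mathbf w=(\mathbf y,\mathbf u)$, and use biases. For $r=5$, formula (3) gives the following values.

| Width $n$ | Parameters $n_\theta$ | $2\Lambda$ |
|---|---|---|
| 5 | 47 | 47 |
| 20 | 482 | 137 |
| 100 | 10402 | 617 |

At width 100, counting parameters overstates the leading coefficient by a factor of about 17.

## VII. Conclusion

We have determined the leading PAC-Bayesian complexity of contractive tanh RNNs in the realizable case. The results are asymptotic for a fixed architecture, and the constants in the remainders are not explicit. We have not determined the multiplicity $\mu$. Stacked and gated networks are not covered.

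## Appendix

### A. Proofs

We use five known facts. In the first three, $I$ is an ideal of holomorphic germs at a point and $g=(g_1,\dots,g_k)$ generates it.

**(F1)** [18, §6.3]. Every such ideal is finitely generated, and is closed under uniform convergence on a neighbourhood of the point. For each neighbourhood $U$ there is a smaller one on which $|h|\lesssim|g|\sup_U|h|$, uniformly over holomorphic functions $h$ on $U$ with germ in $I$.

**(F2)** [19, 0.2, 1.1, 1.4, 2.7]. The log canonical threshold $\operatorname{lct}(I)$ is the supremum of the $z$ for which $\operatorname{vol}\{|g|\le\varepsilon\}\lesssim\varepsilon^{2z}$ in some complex neighbourhood. It is nondecreasing in $I$, and additive for sums of ideals in disjoint variables. It is lower semicontinuous under uniform convergence of the generators on a neighbourhood.

**(F3)** If the point is real and $g$ is real on real points, then $|g|^{-z}$ is integrable on a fixed real neighbourhood for all $z<\operatorname{lct}(I)$. Indeed, on a log resolution defined over $\mathbb R$, the complex threshold is a minimum over all divisors, and the real threshold is the same minimum over the real ones; see [20].

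**(F4)** [5, Theorem 2.10]. Let $f\ge0$ be analytic near $\Theta$, with a nonempty zero set of measure zero in $\Theta$. Then $E_\pi e^{-\lambda f}\sim c\lambda^{-a}(\ln\lambda)^{\mu-1}$, where $a=\sup\{z:E_\pi f^{-z}<\infty\}$ and $1\le\mu\le n_\theta$ is an integer.

**(F5)** [21, Theorem 3]. If holomorphic germs $f_1,\dots,f_k$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f,e^f)\ge k+\operatorname{rank}(\partial f).$$

The contraction property also gives, for $-\infty\le s\le t$ and $\theta,\theta'\in\Theta$,

$$|\hat{\mathbf y}_\theta(t|s)-\hat{\mathbf y}_{\theta'}(t|s)|\lesssim|\theta-\theta'|\sum_{j\ge0}\gamma^j\big(1+|\mathbf w(t-j)|\big). \tag{A.1}$$

**Lemma A.1 (Lower bound on the mass).** For small $\eta$, there is a subset of $\Theta$ of volume $\gtrsim\eta^{2\Lambda}$ on which $K\lesssim\eta^2$.

*Proof.* Put $k=n-r$ and $n_*=\nu+r(r+m+p+\beta)$. Split the state into its first $r$ and last $k$ entries. Near $\theta^\circ$, require $(A_{11},B_1,C_1,D)=(A^*,B^*,C^*,D^*)$, together with one of the following:

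- $A_{12}=0$, $C_2=0$, $b_1=b^*$ and $b_y=b_y^*$;
- $A_{21}=0$, $B_2=0$, $b_1=b^*-A_{12}\bar x_2$ and $b_y=b_y^*-C_2\bar x_2$, where $\bar x_2=\sigma(A_{22}\bar x_2+b_2)$.

These conditions define submanifolds on which $K=0$, of codimensions $n_*+k(r+p)$ and $n_*+k(r+m)$. By (A.1), their $\eta$-neighbourhoods settle all but the exceptional case.

In the exceptional case, let neuron 1 be the copied one. Let $E:\mathbb R^r\to\mathbb R^n$ append $k$ copies of the first entry. For small $\omega\in\mathbb R^k$ define

$$Y_\omega x=\Big(x_1+\sum_i\omega_i(x_{r+i}-x_1),\ x_2,\dots,x_r\Big),$$

so that $Y_\omega E=I$. Write $A,B,C$ in blocks with respect to the coordinates $(Y_\omega x,(x_{r+i}-x_1)_i)$. Let $\Omega_\omega$ be the set of parameters whose entries satisfy the following bounds:

- $(A_{11},B_1,C_1,D)$ is within $\eta$ of $(A^*,B^*,C^*,D^*)$;
- $A_{12},A_{21},B_2,C_2$ are within $\sqrt\eta$ of zero;
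- $A_{22}$ is within a small constant of zero.

This set lies near $\theta^{\circ\circ}$, hence in $\Theta$. Its volume is $\asymp\eta^{n_*+k(r+m)}$.

Let $x,x^*$ be the stationary states of $\theta\in\Omega_\omega$ and of $\theta^*$, let $a,a^*$ be the corresponding arguments of $\sigma$, and put $z=x-Ex^*$. Both $AE-EA^*$ and $B-EB^*$ are $O(\sqrt\eta)$, and $\sigma(Ea^*)=E\sigma(a^*)$. By contraction, $z$ and $a-Ea^*$ are $O(\sqrt\eta)$ in $L^4$. Taylor's formula then gives, with errors in $L^2$,

$$Y_\omega z(t+1)=\sigma'(a^*)\circ Y_\omega(a-Ea^*)+O(\eta)=\sigma'(a^*)\circ A^*Y_\omega z(t)+O(\eta).$$

Hence $Y_\omega z=O(\eta)$ in $L^2$. The output difference is $C^*Y_\omega z+O(\eta)$, so $K\lesssim\eta^2$.

Finally, $C=C^*Y_\omega+O(\sqrt\eta)$, and the first column of $C^*$ is nonzero. Thus $C$ determines $\omega$ up to $O(\sqrt\eta)$, and there are $\gtrsim\eta^{-k/2}$ disjoint sets $\Omega_\omega$. Their union has volume $\gtrsim\eta^{2\Lambda}$. ∎

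For the upper bound we treat the inputs as free real variables. Fix a real network started at a zero-input equilibrium, and put $a(t)=Ax(t)+Bw(t)+b$. Let $\mathbb F_t$ be the field of functions generated over $\mathbb C$ by the entries of $w(s)$, $0\le s\le t$, and the functions $e^{2a_i(s)}$, $0\le s<t$. It contains the entries of $x(t)$ and $a(t)$.

**Lemma A.2 (Independence).** Let $\alpha_1,\dots,\alpha_d$ be nonconstant entries of $a(t)$, no two equal up to sign. Then $1$, the entries of $w(t+1)$, and the functions $\sigma(\alpha_v),\sigma'(\alpha_v),\sigma''(\alpha_v)$ are linearly independent over $\mathbb F_t$.

*Proof.* Let $\mathcal A_s$ be the $\mathbb Q$-span of the $a_i(s)$ modulo constants. We prove the lemma by induction on $t$, together with the claim that the sum $\mathcal A_0+\dots+\mathcal A_t$ is direct.

Directness is trivial for $t=0$. For $t\ge1$, an element of $\mathcal A_t$ is a combination, with constant coefficients, of $1$, $w(t)$ and the $\sigma(a_i(t-1))$. If it belongs to the sum of the earlier spaces, it lies in $\mathbb F_{t-1}$. By the lemma at time $t-1$, it is then constant. This proves directness.

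For each $s\le t$, choose a $\mathbb Z$-basis $f_{s,j}$ of the group generated by the $2a_i(s)$ modulo constants. Let $k$ be the total number of these functions, and let $l=m(t+1)$. Add to the list the $l$ functions $\vartheta w_i(s)$, $s\le t$. For all but countably many real $\vartheta$, the list remains $\mathbb Q$-independent modulo constants. Its Jacobian has rank $l$.

Each $f_{s,j}$ is rational in the inputs and the earlier exponentials. By (F5), the field generated by the $k+2l$ functions $w,e^{f},e^{\vartheta w}$ therefore has transcendence degree at least $k+2l$. These functions are thus algebraically independent. In particular, the functions $Z_j=e^{f_{t,j}}$ and the new variables $w(t+1)$ are algebraically independent over $\mathbb F_t$.

Write $e^{2\alpha_v}=\kappa_vZ^{\mathbf n_v}$, with $\kappa_v>0$ and nonzero integer vectors $\mathbf n_v$. Substitute integer powers of one variable $\zeta$ for the $Z_j$, in such a way that distinct vectors among $0,\pm\mathbf n_v$ receive distinct exponents. After changing the signs of some $\alpha_v$, the function $e^{2\alpha_v}$ becomes $\kappa_v\zeta^{N_v}$ with $N_v>0$. The pairs $(\kappa_v,N_v)$ are distinct.

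The poles of $\sigma^{(j)}(\alpha_v)$ are the roots of $\kappa_v\zeta^{N_v}=-1$, and they have order exactly $j+1$. Given a linear relation, choose $v$ with the largest $N_v$ among those which occur in it. The point $\kappa_v^{-1/N_v}e^{i\pi/N_v}$ is a pole for no other index which occurs. The coefficients belonging to $v$ must therefore vanish, a contradiction. So the relation involves only $1$ and $w(t+1)$, and it is trivial. ∎

**Lemma A.3 (LTI systems with a quadratic channel).** Let $M,P\ge1$. Take as variables

$$A\in\mathbb C^{k\times k},\quad B\in\mathbb C^{k\times M},\quad C\in\mathbb C^{P\times k},\quad \omega\in\mathbb C^k.$$

Let $h$ be a fixed column of $B$, and put $Q_\omega=\operatorname{diag}(\omega)-\omega\omega^T$. Let $J_1$ be generated by the entries of $CA^jB$, $0\le j<k$. Let $J_2$ be generated by these and the entries of $h^TQ_\omega A^jB$, $0\le j<k$. Then, at every point,

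$$\operatorname{lct}(J_1)\ge k\min\{M,P\},\qquad \operatorname{lct}(J_2)\ge k\min\Big\{M,\ \frac{M+P}2,\ P+1\Big\}.$$

*Proof.* Let $\varepsilon=2^{-L}$. Consider the points of a fixed ball at which all generators have modulus at most $\varepsilon$. At such a point put

$$\mathcal P=\varepsilon^2I+\sum_{j<k}(A^jB)(A^jB)^\dagger .$$

Choose a unitary $U_0$ and $S=\operatorname{diag}(s_1\ge\dots\ge s_k)$, with $s_i\in\{1,\frac12,\dots,\varepsilon\}$, such that $\mathcal P\asymp U_0S^2U_0^\dagger$ as Hermitian forms. By Cayley–Hamilton, $A\mathcal PA^\dagger\lesssim\mathcal P$. Hence, for $U=U_0$,

$$\|U^{-1}AU\|_2+\|S^{-1}U^{-1}AUS\|_2+\|S^{-1}U^{-1}B\|_2\lesssim1,\qquad\|CUS\|_2\lesssim\varepsilon. \tag{A.2}$$

In the case of $J_2$ we also have

$$|h^TQ_\omega US|\lesssim\varepsilon. \tag{A.3}$$

The norm $|X|_S=\max\{\|X\|_2,\|S^{-1}XS\|_2\}$ is submultiplicative. Let $v_S$ be the volume of its unit ball. The estimates (A.2) and (A.3) persist, with larger constants, for all $U=U_0(I+X)$ with $|X|_S\le\frac12$. These matrices form a set of volume $\asymp v_S$ inside the compact set $\mathcal U=\{U:\|U\|_2,\|U^{-1}\|_2\le2\}$.

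Let $\Omega_S$ be the set of points with a given $S$. By Fubini's theorem,

$$v_S\operatorname{vol}(\Omega_S)\lesssim\sup_{U\in\mathcal U}\operatorname{vol}\{\text{points of the ball satisfying the estimates for }U\}.$$

Fix $U$. By (A.2), $A$ ranges over a set of volume $\lesssim v_S$, and $C$ over a set of volume $\lesssim\prod_i(\varepsilon/s_i)^{2P}$. Also $B=US\tilde B$ with $\tilde B$ bounded. The factors $v_S$ cancel, so

$$\operatorname{vol}(\Omega_S)\lesssim\prod_is_i^{2M}(\varepsilon/s_i)^{2P}\le\varepsilon^{2k\min\{M,P\}}. \tag{A.4}$$

There are at most $(L+1)^k$ choices of $S$. This proves the bound for $J_1$.

For $J_2$, let $j=\#\{i:s_i^2\ge\varepsilon\}$. Let $U_j$ consist of the first $j$ columns of $U$, and put $\chi(\omega)=\det(U_j^TQ_\omega U_j)$. Write $h=US\tilde h$. The first $j$ entries of the row in (A.3) are an affine function of the first $j$ entries of $\tilde h$, with determinant $\chi\prod_{i\le j}s_i^2$. For fixed $\omega$ and any $0<z<1$, the volume bound for $\tilde B$ thus gains the factor

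$$\min\Big\{1,\ |\chi|^{-2}\prod_{i\le j}(\varepsilon/s_i^2)^2\Big\}\le|\chi|^{-2z}\prod_{i\le j}(\varepsilon/s_i^2)^{2z}. \tag{A.5}$$

We claim that the integral of $|\chi|^{-2z}$ over a bounded set is bounded uniformly in $U\in\mathcal U$. Put $\omega_0=1-\sum_i\omega_i$. Let $Y$ be the $(k+1)\times(j+1)$ matrix whose first column consists of ones, and whose other columns are those of $U_j$ with a zero on top. A Schur complement and the Cauchy–Binet formula give

$$\chi=\det\big(Y^T\operatorname{diag}(\omega_0,\dots,\omega_k)Y\big)=\sum_{|\mathcal I|=j+1}(\det Y_{\mathcal I})^2\prod_{i\in\mathcal I}\omega_i .$$

By compactness of $\mathcal U$, the largest $|\det Y_{\mathcal I}|$ is bounded below.

Regard the right-hand side as a polynomial in $k+1$ independent variables. It is homogeneous, and affine in each variable. Over a fixed disc, $\int|a\omega_i+a'|^{-2z}d\omega_i\lesssim|a|^{-2z}$. Applying this successively to the variables in the maximizing set $\mathcal I$ bounds the integral over any fixed polydisc of $\mathbb C^{k+1}$. Homogeneity transfers the bound to the hyperplane $\sum_{i=0}^k\omega_i=1$. This proves the claim.

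Now multiply the product in (A.4) by (A.5) and integrate over $\omega$. An index with $s_i=\varepsilon^\alpha$, $0\le\alpha\le1$, contributes $\varepsilon$ to the power

$$2\big[\alpha M+(1-\alpha)P+z(1-2\alpha)_+\big]\ge2\min\Big\{M,\frac{M+P}2,P+z\Big\}.$$

Sum over $S$ and let $z\uparrow1$. ∎

Let $F_t(\theta;w)$ be the difference at time $t$ between the responses of $\theta$ and $\theta^*$. A *test function* is a component of $\theta\mapsto F_t(\theta;w)$, for a fixed real input string $w$. Test functions are analytic on $\{\|A\|<1\}$.

**Lemma A.4 (Local threshold).** At every $\theta_0\in\Theta$, the ideal $I$ generated by the test functions satisfies $\operatorname{lct}(I)\ge2\Lambda$.

*Proof.* We may assume that $\theta_0$ has the same response as $\theta^*$, since otherwise $I$ is the unit ideal. Let $x(t)$ and $a(t)$ be the signals of $\theta_0$.

*Step 1: classes of neurons.* Setting $w(0)=0$ turns $a(t+1)$ into a shift of $a(t)$. Hence each of the finitely many statements "$a_i(t)$ is constant" and "$a_i(t)=\pm a_j(t)$" passes from $t+1$ to $t$. There is thus a time $t_0$ such that any of them which holds at some $t\ge t_0$ holds at all times.

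Changing the signs of neurons is a linear change of parameters which preserves responses. We may therefore assume that nonconstant neurons which agree up to sign are equal. Let $V_0$ be the set of constant neurons, and let $V_1,\dots,V_d$ be the classes of equal nonconstant neurons. Put $n_v=|V_v|$. For $v\ge1$, let $\xi_v(t)$ and $\alpha_v(t)$ be the common values of $x_i(t)$ and $a_i(t)$ on $V_v$.

Put $\phi(t)=(\xi(t),w(t),1)$, omitting the last entry if $\beta=0$; constant neurons are zero in that case. The vector $\phi$ has $M=d+m+\beta$ entries. Substituting for $x(t)$ gives

$$a(t)=W\phi(t),\qquad\hat y(t)=W_y\phi(t).$$

By Lemma A.2, the entries of $\phi(t)$ are linearly independent for $t>t_0$. Writing $\mathbf 1_v$ for the indicator vector of $V_v$, we obtain

$$A\mathbf 1_v=\sum_{u=1}^d\bar A_{uv}\mathbf 1_u,\qquad C\mathbf 1_v=\bar C_v\qquad(v\ge1) \tag{A.6}$$

for some numbers $\bar A_{uv}$ and vectors $\bar C_v$.

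Call a class $v\ge1$ *live* if there is a chain $v_1,\dots,v_j=v$ with $\bar C_{v_1}\ne0$ and all $\bar A_{v_iv_{i+1}}\ne0$. Its *depth* is the least such $j$. The live classes, with one neuron for each, form a network with the same response. Their number $r'$ is therefore at least $r$.

*Step 2: expansion.* The substitution in Step 1 defines $(W,W_y)$ as a linear function of the parameter. Let $\mathcal T$ be the complex affine space on which this function has the same value as at $\theta_0$. Every $\tau\in\mathcal T$ near $\theta_0$ has the same signals as $\theta_0$. On $\mathcal T$, the matrices $A,C$ are constrained only by (A.6). From now on, $A,C$ are the matrices of $\tau$.

Fix one representative neuron in each class $v\ge1$. Every parameter is obtained uniquely from some $\tau$ by two additions. An $n\times M$ matrix $G$ is added to the representative columns of $A$, to $B$ and to $b$. A matrix $H$, with $pd+\nu$ free entries, is added in the same way to $C,D,b_y$. Let $\tilde G,\tilde H$ be the resulting perturbations of $A,C$.

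Mark terms of degree one and two in $(G,H)$ by one and two dots. Then

$$\begin{aligned}
\dot a&=A\dot x+G\phi, & \dot x(t+1)&=\sigma'(a(t))\circ\dot a(t),\\
\ddot a&=A\ddot x+\tilde G\dot x, & \ddot x(t+1)&=\sigma'(a(t))\circ\ddot a(t)+\tfrac12\sigma''(a(t))\circ\dot a(t)\circ\dot a(t),\\
\dot F&=C\dot x+H\phi, & \ddot F&=C\ddot x+\tilde H\dot x .
\end{aligned}\tag{A.7}$$

The initial values $\dot x(0),\ddot x(0)$ do not depend on the inputs. Hence the entries of $\dot a(t),\ddot a(t),\dot F_t,\ddot F_t$ are finite sums of products of a germ in $\theta$ and an analytic function in $\mathbb F_t$. Linear maps on $\mathbb F_t$ will act on the second factor.

Call a germ *initial* if, for some $t$ and some $\mathbb C$-linear functional $\ell$ on $\mathbb F_t^p$, it equals $\ell(\dot F_t)$, or it equals $\ell(\ddot F_t)$ while $\ell(\dot F_t)=0$.

On a finite-dimensional space of functions, every functional is a combination of point evaluations. Also, $F_t$ vanishes on $\mathcal T$ near $\theta_0$. An initial germ of degree $j\in\{1,2\}$ is therefore the uniform limit, as $z\to0$, of $z^{-j}f(\tau,zG,zH)$ for some $f\in I$. For $z\neq0$, these rescalings do not change the threshold of a list of generators. By (F2),

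$$\operatorname{lct}(I)\ge\operatorname{lct}(I_0), \tag{A.8}$$

where $I_0$ is the ideal generated by the initial germs.

*Step 3: initial germs of degree one.* For $t\ge t_0$, extend the family in Lemma A.2 to an $\mathbb F_t$-basis of $\mathbb F_{t+1}$. Write $[f]$ for the operator which extracts the coefficient of the basis element $f$. Let $\Pi_v$ be the coordinate projection on $V_v$, and let $\Gamma=\Pi_0\operatorname{diag}\sigma'(a)$, a constant matrix. From (A.7), for $v\ge1$ and $j\le d+m$,

$$\begin{aligned}
[\sigma'(\alpha_v(t))]\,\dot a(t+1)&=A\Pi_v\dot a(t),\\
[1]\,\dot a(t+1)&=A\Gamma\dot a(t)+\text{a term independent of the inputs},\\
[\phi_j(t+1)]\,\dot a(t+1)&=\text{column $j$ of }G .
\end{aligned}\tag{A.9}$$

The same identities hold for $\dot F_{t+1}$, with $C,H$ in place of $A,G$.

At zero input, $\dot a(t)$ equals $(I-A\operatorname{diag}\sigma'(\bar a))^{-1}G\bar\phi$, where $\bar a,\bar\phi$ are the equilibrium values. If $\beta=1$, replace the last column of $G$ by this vector, and the last column of $H$ by the value of $\dot F$ at zero input. Call the results $\hat G,\hat H$. If $\beta=0$, put $\hat G=G$ and $\hat H=H$. In both cases $(\tau,\hat G,\hat H)$ are coordinates, and the entries of $\hat H$ are initial.

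Call a row $\varrho$ *accessible* if, for arbitrarily large $t$, the function $\varrho\dot a(t)$ is the image of some $\dot F_{t'}$ under a $\mathbb C$-linear map. By (A.9) and evaluation at zero input:

- the rows of $C\Pi_v$ are accessible for $v\ge1$;
- if $\varrho$ is accessible, then so is $\varrho A\Pi_v$ for $v\ge1$;
- if $\varrho$ is accessible, then the entries of $\varrho\hat G$ are initial.

For each live class $u$ we choose an accessible row $\omega_u$, supported on $V_u$, with $\omega_u\mathbf 1_u=1$. At depth one, take a row of $C\Pi_u$ with nonzero sum and divide by that sum. At greater depth, take $\omega_u=\omega_{u'}A\Pi_u/\bar A_{u'u}$, where $u'$ has smaller depth and $\bar A_{u'u}\ne0$. By (A.6), the normalizing factors are constant on $\mathcal T$.

For $0\le v\le d$, let $A_v$ be the diagonal block of $A$ on $V_v$, and let $G_v$ consist of the rows of $\hat G$ in $V_v$. Let $C_v$ be the matrix whose $p+r'$ rows are the restrictions to $V_v$ of the rows of $C$ and of the rows $\omega_uA$, $u$ live. We have shown that the entries of

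$$C_vA_v^jG_v\qquad(v\ge1,\ j\ge0) \tag{A.10}$$

are initial.

For $v=0$, use the second identity of (A.9) repeatedly and then the third, which removes the input-independent terms. This shows that the entries of

$$C_0\Gamma_0(A_0\Gamma_0)^jG_0'\qquad(j\ge0) \tag{A.11}$$

are initial. Here $\Gamma_0$ is the invertible restriction of $\Gamma$ to $V_0$, and $G_0'$ consists of the first $d+m$ columns of $G_0$.

*Step 4: initial germs of degree two.* Let $u$ be live. The function $\omega_u\dot a(t)$ is obtained from a multiple of a component of $\dot F$ by a sequence of operators $[\sigma'(\cdot)]$, the last being $[\sigma'(\alpha_u(t))]$. Replace this last operator by $[\sigma''(\alpha_u(t))]$. The modified sequence annihilates $\dot F$.

Apply it to $\ddot F$. By (A.7), an operator $[\sigma'(\alpha_v)]$ sends an expression $\varrho\ddot x+\varrho'\dot x+\varrho''\phi$ to one of the same form, one time step earlier, with $\varrho$ replaced by $\varrho\Pi_vA$. The last operator retains only the $\sigma''$ term of $\ddot x$. The result is

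$$\tfrac12\,\omega_u\big(\dot a(t)\circ\dot a(t)\big).$$

Let $h$ be the column of $G$ which multiplies the first input $w_1$. Since $\partial\dot a(t)/\partial w_1(t)=h$, differentiation gives $(\omega_u\circ h^T)\dot a(t)$. Continuing as in Step 3, we find that the entries of

$$(\omega_u\circ h^T)A_u^jG_u\qquad(u\text{ live},\ j\ge0) \tag{A.12}$$

are initial, where the row is restricted to $V_u$.

*Step 5: separation of variables.* For live $v$, one row of $C_v$ is a nonzero constant multiple of $\omega_v$. Another row is $\omega_vA_v$, which is redundant in (A.10), and we delete it. We claim that the matrices $A_v,C_v$, $0\le v\le d$, are then independent variables on $\mathcal T$, apart from their prescribed row sums for $v\ge1$.

The rows of $C$ and the blocks $A_v$ can be varied directly, and no $\omega_u$ depends on a diagonal block. For live $u$ and $v\ne u$, add $\mathbf 1_u\varrho$ to $A$, where $\varrho$ is a row supported on $V_v$, with zero sum if $v\ge1$. This adds $\varrho$ to row $u$ of $C_v$. The only other rows affected belong to live classes of greater depth than $u$. The differential is thus block triangular with identity diagonal blocks, which proves the claim.

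So $\hat H$ and the germs attached to the different classes involve disjoint sets of coordinates. By (F2), their thresholds add.

*Step 6: counting.* The matrix $\hat H$ contributes $pd+\nu$. By Lemma A.3 and (A.11), the class $V_0$ contributes at least $n_0\min\{d+m,p+r'\}$.

Suppose that $v\ge1$ is not live. Then $C_v\mathbf 1=0$ and $A_v\mathbf 1=\bar A_{vv}\mathbf 1$. The germs (A.10) are thus the Markov parameters of an unconstrained system on $\mathbb C^{n_v}/\mathbb C\mathbf 1$. They contribute at least $(n_v-1)\min\{M,p+r'\}$.

Suppose that $v$ is live. Number its neurons $0,\dots,k$, where $k=n_v-1$, and let $\omega\in\mathbb C^k$ consist of the last $k$ entries of $\omega_v$. Use the coordinates $z\mapsto(\omega_vz,z')$, where $z'_i=z_i-z_0$. In them,

$$A_v=\begin{pmatrix}\bar A_{vv}&\varrho\\0&A'\end{pmatrix},\qquad G_v=\begin{pmatrix}\omega_vG_v\\B'\end{pmatrix}.$$

Each of the other $p+r'-2$ rows of $C_v$ consists of a constant followed by a free row. Stack these free rows and $\varrho$ into a matrix $C'$, which has $P=p+r'-1\ge1$ rows. Then $\omega$, $\omega_vG_v$, $A'$, $B'$ and $C'$ are independent variables.

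The ideal $I_0$ contains the entries of $\omega_vA_v^jG_v$ for all $j$. In particular, it contains the $M$ coordinates $\omega_vG_v$. We have

$$\varrho A'^jB'=\omega_vA_v^{j+1}G_v-\bar A_{vv}\,\omega_vA_v^jG_v .$$

Together with the other rows of (A.10), this shows that $I_0$ contains the entries of $C'A'^jB'$. Moreover,

$$\omega_v(h\circ z)=(\omega_vh)(\omega_vz)+h'^TQ_\omega z'.$$

By (A.12), $I_0$ therefore contains the entries of $h'^TQ_\omega A'^jB'$, where $h'$ is a column of $B'$. By Lemma A.3, the class contributes at least

$$M+(n_v-1)\min\Big\{M,\ \frac{M+p+r'-1}2,\ p+r'\Big\}.$$

Let $q'$ be the value of $q$ when $r$ is replaced by $r'$. Since $d\ge r'$, each minimum which occurs above is at least $r'+q'$. By (A.8),

$$\begin{aligned}
\operatorname{lct}(I)&\ge\nu+pd+r'(d+m+\beta)+(n-d)(r'+q')\\
&=\nu+r'(r'+m+p+\beta)+(d-r')(r'+p)+(n-d)(r'+q')\\
&\ge\nu+nr'+r'(m+p+\beta)+(n-r')q' .
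\end{aligned}$$

The last expression increases with $r'$, and equals $2\Lambda$ at $r'=r$. ∎

Choose test functions which generate $I$ at each point of $\Theta$. By Lemma A.4, (F3) and compactness, there is one finite list $g$ of test functions with $E_\pi|g|^{-z}<\infty$ for all $z<2\Lambda$. We fix this list. By (F4),

$$\pi\{|g|^2\le1/\lambda\}\lesssim E_\pi e^{-\lambda|g|^2}\lesssim\lambda^{-\Lambda}(\ln\lambda)^{n_\theta-1}\qquad(\lambda\ge2). \tag{A.13}$$

It remains to compare $g$ with the data. Let $\tilde F_t(\theta,x,x^*;w)$ be the output difference of $\theta$ and $\theta^*$ at time $t$, when they start from the states $x$ and $x^*$.

**Lemma A.5 (Excitation).** There is $T$ such that, for every bounded open set $\emptyset\ne\mathcal W\subset\mathbb R^{m(T+1)}$,

$$|g(\theta)|^2\lesssim\sum_{t=0}^T\int_{\mathcal W}|\tilde F_t(\theta,x,x^*;w)|^2\,dw,$$

uniformly over $z=(\theta,x,x^*)\in\Theta\times[-1,1]^{n+r}$. The constant may depend on $\mathcal W$.

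*Proof.* Fix a point $z_0$ of this compact set. Under zero input, both networks eventually enter small balls about their equilibria. On these balls their update maps are contractions, also for nearby complex parameters and states. By prefixing longer and longer strings of zeros to an input, we therefore obtain each test function as a uniform limit, on a complex neighbourhood of $z_0$, of components of functions $\tilde F_t(\cdot\,;w)$.

By (F1), the entries of $g$ lie in the ideal which these components generate. By compactness, $|g|\lesssim\sum_i|\tilde F_{t_i}(z;w_i)|$ on the whole set, for finitely many pairs $(t_i,w_i)$. Put $T=\max t_i$.

Now fix $t\le T$ and $z_0$. Let $J$ be the ideal generated by the components of $\int\tilde F_t(\cdot\,;w)\psi(w)\,dw$, for $\psi\in C_c^\infty(\mathcal W)$. Consider the set of real $w$ at which $\tilde F_t$ and all its $w$-derivatives have components in $J$. Because $J$ is closed, this set contains $\mathcal W$ (use approximate identities), is closed, and is open (use Taylor series). It is thus all of $\mathbb R^{m(T+1)}$.

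Since $J$ is finitely generated, Cauchy–Schwarz gives $|\tilde F_t(z;w_i)|\lesssim\|\tilde F_t(z;\cdot)\|_{L^2(\mathcal W)}$ near $z_0$. Compactness finishes the proof. ∎

**Proof of Theorem 4.1.** The lower bound follows from Lemma A.1. For the upper bound, apply Lemma A.5 to the stationary states at time $0$, with $\mathcal W$ from Assumption 2.2(c). These states are determined by the data before time $0$. Taking expectations gives $|g|^2\lesssim K$, and (A.13) applies. ∎

**Proof of Theorem 4.2.** Put $\Delta_t=\hat{\mathbf y}_\theta(t|0)-\hat{\mathbf y}_{\theta^*}(t)$, and

$$S=\sum_{t=0}^{N-1}|\Delta_t|^2,\qquad R=\sum_{t=0}^{N-1}\Delta_t^T\mathbf e(t).$$

Then $N\hat K=S-2R$.

*Upper bound on $\Phi_N$.* We have $\mathbf ES\lesssim NK+1$ and $\mathbf ER^2\le\varsigma^2\mathbf ES$. Hence $\mathbf E\lambda|\hat K|\lesssim1$ whenever $K\le1/\lambda$. In the definition of $\Phi_N$, let $\rho$ be $\pi$ conditioned on this set. Theorem 4.1 gives $\Phi_N\le\Lambda\ln\lambda+O_P(1)$.

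*Lower bound on $\Phi_N$.* By Assumption 2.2(b),

$$\mathbf E\,e^{2aR-2a^2\varsigma^2S}\le1\qquad(a>0). \tag{A.14}$$

Divide time into blocks of length $T+1$. Call a block *good* if the event of Assumption 2.2(c), shifted to the start of the block, occurs. By the ergodic theorem, there is $c>0$ such that the event $\mathcal G_N$ of having at least $cN$ complete good blocks has probability tending to one.

Let $X$ be the sum of $|\Delta_t|^2$ over a block. It is uniformly bounded when the inputs of the block lie in $\mathcal W$. For $a$ in a bounded interval, Lemma A.5 therefore gives, on a good block,

$$\mathbf E[1-e^{-aX}\mid\text{earlier data}]\ge c\,a|g|^2 .$$

Iterating over the blocks yields

$$\mathbf E[e^{-aS};\mathcal G_N]\le e^{-c\,aN|g|^2}. \tag{A.15}$$

Put $\kappa=\lambda/N$, and suppose first that $2\varsigma^2\kappa\le1-\eta$ for a fixed $\eta>0$. Choose a fixed $\zeta>1$ with $\zeta(1-\eta)\le1-\eta/2$. Then

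$$e^{-\lambda\hat K}\le e^{2\kappa R-2\zeta\kappa^2\varsigma^2S}\,e^{-\kappa\eta S/2}.$$

Hölder's inequality with exponent $\zeta$, together with (A.14) and (A.15), gives

$$\mathbf E[e^{-\lambda\hat K};\mathcal G_N]\le e^{-c\lambda|g|^2}. \tag{A.16}$$

Integrate over $\pi$, and apply (A.13) and Markov's inequality. This proves $\Phi_N\ge\Lambda\ln\lambda-O_P(\ln\ln\lambda)$.

It remains to treat $N/(4\varsigma^2)\le\lambda\le N/(2\varsigma^2)$. Here (A.14) gives $\mathbf Ee^{-\lambda\hat K}\le1$. Let $c_1$ be a large constant. By (A.13), the set $\{|g|^2\le c_1\ln N/N\}$ contributes $O_P(N^{-\Lambda}(\ln N)^{\Lambda+n_\theta})$ to $E_\pi e^{-\lambda\hat K}$.

Take an $N^{-2}$-net inside the complement of this set, with $\lesssim N^{2n_\theta}$ points. Apply (A.16) at $N/(4\varsigma^2)$, Markov's inequality and a union bound. If $c_1$ is large, then $\hat K\ge c|g|^2/2$ on the net with probability tending to one. By (A.1), the Lipschitz constant of $\hat K$ is $O_P(1)$. For large $c_1$, the complement therefore contributes at most $N^{-\Lambda}$ with probability tending to one. The lower bound follows.

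*The KL divergence.* We have $D_{\rm KL}(\rho_\lambda\|\pi)=\Phi_N(\lambda)-\lambda\Phi_N'(\lambda)$. Since $\Phi_N$ is concave,

$$\frac{\Phi_N((1+\eta)\lambda)-\Phi_N(\lambda)}{\eta}\le\lambda\Phi_N'(\lambda)\le2\big(\Phi_N(\lambda)-\Phi_N(\lambda/2)\big).$$

For small fixed $\eta$, both outer terms are $O_P(\ln\ln\lambda)$ by the first part. ∎

### B. Bounded inputs

**Lemma A.6.** If $\mathbf w$ is essentially bounded, then $K$ is analytic near $\Theta$. Moreover, uniformly on $\Theta$,

$$|\hat K-K|\le o_P(1)\,K+O_P(1)\big(\sqrt{K/N}+1/N\big).$$

*Proof.* By compactness, it suffices to work near one point $\theta_0\in\Theta$. Let $\theta$ be complex and within a small distance $\eta$ of $\theta_0$. By induction on time, the arguments of $\sigma$ stay within $O(\eta)$ of those for $\theta_0$. They thus remain in a strip on which $\|A\|\sup|\sigma'|$ is bounded away from $1$ from below.

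Consequently, $f_t(\theta)=\hat{\mathbf y}_\theta(t)-\hat{\mathbf y}_{\theta^*}(t)$ is holomorphic and uniformly bounded near a fixed closed polydisc about $\theta_0$. So is $K=\mathbf Ef_t^Tf_t$. Since $|\Delta_t-f_t|\lesssim\gamma^t$ on $\Theta$, we have, uniformly,

$$\hat K-K=h_1-2h_2+O_P(1/N),$$

where

$$h_1=\frac1N\sum_{t=0}^{N-1}f_t^Tf_t-K,\qquad h_2=\frac1N\sum_{t=0}^{N-1}f_t^T\mathbf e(t).$$

At each complex $\theta$, the ergodic theorem gives $\mathbf E|h_1|\to0$, and $h_1$ is bounded. Orthogonality of martingale differences gives $\mathbf E|h_2|^2\lesssim1/N$. By the mean value inequality, $\sup|h_1|=o_P(1)$ and $\sup|h_2|=O_P(N^{-1/2})$ on a smaller polydisc.

Let $J$ be the ideal of germs $h$ with $|h|^2=O(K)$ on real points near $\theta_0$. By Cauchy–Schwarz, it contains the components of $\mathbf E[\psi f_t]$ for every bounded random variable $\psi$. It therefore contains the conditional expectations of $f_t$ given finite $\sigma$-algebras. A sequence of these converges almost surely to $f_t$, uniformly on the polydisc.

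By (F1), the components of $f_t$ lie in $J$ almost surely. Hence $f_t^Tf_t\in J^2$, and closedness gives $K\in J^2$. Thus $h_1\in J^2$ and $h_2\in J$. On real points near $\theta_0$, the estimate in (F1) gives $|h_1|\lesssim K\sup|h_1|$ and $|h_2|\lesssim\sqrt K\sup|h_2|$. ∎

**Proof of Theorem 5.1.** By (F4) and Theorem 4.1,

$$Z(\lambda)\triangleq E_\pi e^{-\lambda K}\sim c\lambda^{-\Lambda}(\ln\lambda)^{\mu-1}.$$

Fix $0<\eta\le1/4$. By Lemma A.6, with probability tending to one, $\lambda|\hat K-K|\le\eta\lambda K+R_N$ on $\Theta$, where $R_N=O_P(\lambda/N)$. For $|z|\le1/2$ it follows that

$$e^{-R_N}Z\big((1+z+\eta)\lambda\big)\le E_\pi e^{-\lambda\hat K-z\lambda K}\le e^{R_N}Z\big((1+z-\eta)\lambda\big).$$

Taking $z=0$ gives the expansion of $\Phi_N$. Comparing $z=-1/2$ with $z=0$ gives $E_{\rho_\lambda}e^{\lambda K/2}=O_P(1)$. Hence $\lambda E_{\rho_\lambda}K$ and $\lambda E_{\rho_\lambda}\hat K$ are $O_P(1)$. The expansion of the divergence follows from $D_{\rm KL}(\rho_\lambda\|\pi)=\Phi_N-\lambda E_{\rho_\lambda}\hat K$.

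If $\lambda=o(N)$, then $R_N=o_P(1)$. Letting $\eta\downarrow0$ shows that $E_{\rho_\lambda}e^{-z\lambda K}\to(1+z)^{-\Lambda}$ in probability for each $|z|\le1/2$. These functions of $z$ are convex, so their derivatives at zero converge too. Therefore $\lambda E_{\rho_\lambda}K\to\Lambda$ in probability. ∎
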